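# The Price of Removing the Bias From Max-Pressure Scheduling With Switch-Over Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

The Biased Max-Pressure (B-MP) policy of Hsieh et al. copes with switch-over delay by favoring the phase that is already green. We study what is lost without this bias, when the requested phase is an arbitrary deterministic function of the current queue lengths.

Consider two conflicting movements with Bernoulli arrivals, unit service, switch-over delay $T_S$ and minimum green time $G$. For $G=1$ and any fixed positive rates inside the capacity region, every bias-free rule has a mean queue exponential in $T_S$, whereas that of B-MP is polynomial. For equal rates and $G$ proportional to $T_S$, exponential growth sets in at load $2G/(T_S+2G)$, and this threshold is asymptotically sharp.

The exponential order is attained. We construct a centralized bias-free rule that is throughput-optimal in multi-hop systems, provided all intersections are connected, phases are closed under subsets, and arrivals can pause. For arrivals that never pause and any $T_S>G$, we give an intersection at load $5/6$ that no bias-free rule stabilizes.

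## 1. Introduction

A traffic signal serves nobody while it changes phase. The Max-Pressure policy [2, 3] ignores this loss and can spend much of its time switching. Hsieh et al. [1] model the loss as a switch-over delay of $T_S$ slots and propose B-MP for multi-hop transportation systems. Within each network-wide superframe, B-MP keeps the current phase until another is better by a margin. This bias is the central idea of the design.

Could the same guarantees be obtained without it? Much work on Max-Pressure proceeds by redesigning the pressure, for example through weights or nonlinear functions of the queues [4, 5]. We give this approach complete freedom. A *bias-free rule* is any map from queue lengths to phases, and it may be tuned to the demand and to $T_S$.

We find that the bias can often be removed without losing throughput, but at an exponential cost in delay. The first three results below concern two conflicting movements with Bernoulli arrivals, unit service and load $\rho<1$.

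- **Exponential lower bound.** If $\min(\lambda_1,\lambda_2)T_S$ exceeds $(1-\rho)G$ by a constant fraction of $T_S+G$, every bias-free rule has mean queue $e^{\Omega(T_S+G)}$ (Theorem 1). The mean queue of B-MP is polynomial (Theorem 4).
- **Sharp threshold.** For equal rates, this condition places the threshold at load $2G/(T_S+2G)$. When $G$ is proportional to $T_S$, a bias-free rule achieves mean queue $O(T_S)$ at loads just below it (Theorem 2).
- **Heavy traffic.** If the rates are equal and at most one vehicle arrives per slot, the exponent of $1/(1-\rho)$ in the mean queue grows at least linearly in $T_S$ (Theorem 5).
- **Throughput optimality without bias.** In a multi-hop system with connected intersections, subset-closed phases and arrivals that can pause, one bias-free rule stabilizes every strictly feasible demand. It uses global queue lengths, and its mean queue is $e^{O(T_S+G)}$ (Theorem 3). The pause assumption cannot be dropped (Theorem 6).

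The exponential bound concerns switch-over delays of many service slots, as in optical switching [8]. The example of Theorem 6 applies already with $T_S=2$ and $G=1$.

Section 2 reviews earlier work, and Section 3 gives the model. Section 4 proves the lower bound and its sharpness. Section 5 constructs the throughput-optimal rule, and Section 6 contains the remaining results.

## 2. Related Work

Max-Pressure scheduling is due to Tassiulas and Ephremides [2], and Varaiya [3] developed it for signal control. A recent survey is [4]. The throughput-optimal policies for switch-over delay that we know of all use information beyond the current queues. They keep a batch or frame, or compare against the current schedule [1, 6, 7, 8, 9].

The closest negative results are of two kinds. Ordinary Max-Weight is known to lose throughput under switch-over delay [7, 9], but this concerns one particular rule. Hsieh, Hou and Liu [9] give an $\Omega(1/(1-\rho))$ queue bound for all policies, which does not separate policies with and without bias. Wang, Maguluri and Javidi [10] analyze a hysteresis policy in heavy traffic. We know of no earlier lower bound that separates all queue-only rules from biased ones, nor of a throughput-optimal queue-only rule for this model. Gamarnik, Tsitsiklis and Zubeldia [11] study the delay cost of limited memory in a different setting, load balancing.

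Our proofs draw on several known ideas. The periodic orbit of a two-queue fluid server with setups is a self-intersecting "bow tie" [12]. Lemma 2 shows that a crossing is unavoidable for much more general closed orbits. It is related to the acyclicity of the "above" relation for disjoint convex sets [13], and its induction resembles rainflow cycle counting [14]. Our throughput-optimal rule adapts pulse-width modulation. Splitting green time by a continuous function of the pressures appears in [15], where an external clock drives the cycle.

## 3. System Model

We use the slotted model of [1], with every intersection connected. Movement $m$ has queue $Q_m(t)$, external arrivals $A_m(t)$ of mean $\lambda_m$, and potential service $S_m(t)$ of mean $\mu_m>0$. The vectors $(A(t),S(t))$ are bounded, nonnegative, integer-valued and i.i.d. over slots.

A green movement releases $\min(Q_m(t),S_m(t))$ vehicles. Each independently joins movement $n$ with probability $R_{mn}$, and otherwise exits. The matrix $R$ has spectral radius below one. Vehicles join queues at the end of the slot.

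An intersection that is *free* at time $t$ requests a phase. If this is its current phase, it serves that phase for one slot and remains free. Otherwise a *switch* begins. The intersection serves nothing for $T_S\ge1$ slots, serves the requested phase for $G\ge1$ slots, and is free again after
$$\tau=T_S+G$$
slots. Algorithm 1 of [1] has $G=1$, and larger $G$ is the minimum green time of its Section 6.3.

**Definition 1.** A *bias-free rule* is a deterministic map $f$ from queue vectors to schedules, with one phase per intersection. A free intersection $v$ requests $f_v(Q(t))$.

Max-Pressure with fixed tie-breaking is bias-free, whatever function of the queues serves as pressure. Random tie-breaking, and tie-breaking toward the current phase, are not bias-free.

Let $Z(t)=\sum_mQ_m(t)$. For an arbitrary fixed initial state, the *mean queue* is
$$\bar Q=\limsup_{n\to\infty}\frac1n\sum_{t<n}\mathbb E Z(t).$$
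The system is strongly stable if $\bar Q<\infty$.

**Definition 2.** The *crossing* is a single intersection with two movements. Phase $i\in\{1,2\}$ serves movement $i$, with $S_i(t)=1$, and served vehicles exit. Arrivals satisfy $A(t)\in\{0,1\}^2$, with any joint law such that $\lambda_{\min}=\min(\lambda_1,\lambda_2)>0$ and $\rho=\lambda_1+\lambda_2<1$.

Our upper bounds use a standard drift estimate.

**Lemma 1.** *Let $V(t)\ge0$ be adapted to $(\mathcal F_t)$, with $V(0)$ fixed and $|V(t+1)-V(t)|\le d$. Suppose $\mathbb E[V(t+H)-V(t)\mid\mathcal F_t]\le-a<0$ whenever $V(t)\ge Y$. Then the upper time average of $\mathbb EV(t)$ is at most $Y+dH+d^2H^2/(2a)$.*

*Proof.* For $U_k=(V(kH)-Y)^+$ we have $\mathbb EU_{k+1}^2\le\mathbb EU_k^2-2a\,\mathbb EU_k+d^2H^2$. Sum over $k$, and add $dH$ to cover the intermediate slots. ∎

## 4. Usable Capacity Without Bias

This section concerns the crossing.

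### 4.1 An Exponential Lower Bound

A bias-free rule colors each queue vector with one phase, so paths traced under different phases cannot cross. We show that a closed orbit needs such a crossing unless the arrivals are very unusual. The queue vector must therefore keep visiting new points.

A *track* is a polygonal path in the $(x,y)$ plane along which $x$ is strictly increasing (*eastbound*) or strictly decreasing (*westbound*). A single point may have either direction. Two tracks *cross* if one is strictly above the other at some common abscissa and strictly below it at another.

**Lemma 2.** *Let $\delta>0$ and $n\ge1$. Let $P_1,\dots,P_{2n}$ be alternately eastbound and westbound tracks, indexed cyclically. Suppose that:*

*(a) between any two points of an eastbound track $y+x$ falls by at most $\delta$, and the same holds for $y-x$ on a westbound track;*

*(b) from the end of each track to the start of the next, both $y+x$ and $y-x$ rise by at least $4\delta$.*

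*Then some eastbound track crosses some westbound track.*

*Proof.* We repeatedly delete a shortest track and splice its neighbors. Appendix A gives the details. ∎

Fix $r\in(0,1)$ and put
$$\ell_1(q)=rq_1+q_2,\qquad \ell_2(q)=q_1+rq_2,\qquad b=\frac{r\tau-G}{5}-2.$$
Assume $b>0$. Call a time interval *steady* if, for every window of $n$ consecutive slots inside it, the vector $a$ of arrivals in the window satisfies $\ell_i(a)\ge rn-b$ for $i=1,2$.

**Lemma 3.** *Under a bias-free rule, no two switches that begin in the same steady interval begin at the same queue vector.*

*Proof.* Suppose $t_0<\dots<t_k$ are consecutive switch times in the interval and $Q(t_0)=Q(t_k)$. The same phase is requested at both times, so $k$ is even.

Set $\tilde Q_i=\max(Q_i,1)$, and use the coordinates $x=(\ell_1-\ell_2)/2$ and $y=(\ell_1+\ell_2)/2$. For $0\le i<k$, let $P_i$ be the polygon through the points $\tilde Q(t)$ with $t_i+\tau\le t\le t_{i+1}$. Its nonzero steps, in queue coordinates, belong to
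$$\{(-1,0),(0,1),(-1,1)\}\ \text{ in phase 1},\qquad \{(0,-1),(1,0),(1,-1)\}\ \text{ in phase 2}.$$
Since $x=(1-r)(q_2-q_1)/2$, phase 1 gives eastbound tracks and phase 2 gives westbound tracks.

Take $\delta=b+2$. Replacing $Q$ by $\tilde Q$ changes any increment of $\ell_i$ by at most 2. In phase $i$, service lowers $\ell_i$ by at most $r$ per slot. Steadiness therefore gives (a) at vertices, and linearity extends it to the edges. During a switch, each $\ell_i(\tilde Q)$ rises by at least $r\tau-b-G-2=4\delta$. This gives (b), including the passage from the last track to the first.

By Lemma 2, two opposite tracks have heights in opposite strict orders at some abscissas $u<v$. Let $q$ be their first common point to the right of $u$. All steps are primitive lattice vectors, and the determinant of a phase-1 step and a phase-2 step is $0$ or $\pm1$. Two such edges that meet at a non-lattice point must coincide. Hence $q$ is a vertex of both tracks. It is an endpoint of neither, since its abscissa lies strictly between $u$ and $v$.

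If $q_1=1$, monotonicity of the steps puts both tracks on the line $q_1=1$ everywhere east of $q$, so they agree at $v$. If $q_2=1$, they likewise agree at $u$. Both are impossible, so $q$ is a true queue vector. A free intersection served phase 1 at $q$ and also served phase 2 at $q$. This contradicts Definition 1. ∎

**Lemma 4.** *If $\theta>0$ and $\mathbb E\,e^{-\theta(\ell_i(A(t))-r)}\le1$ for $i=1,2$, then every bias-free rule has*
$$\bar Q\ge\frac{\lambda_{\min}}{88}\,e^{\theta b/3}-5.$$

*Proof.* Let $L=\lfloor e^{\theta b/3}/11\rfloor$ and $N=\lambda_{\min}L/2$. We may assume $\lambda_{\min}L\ge32$, since otherwise the bound is negative.

Consider a block of $72L^3$ slots, extended by the next $L$ slots. Apply the maximal inequality for nonnegative supermartingales from each starting slot. The extended block is unsteady with probability at most $2\cdot73L^3e^{-\theta b}<1/8$.

Call a slot $t$ of the block *low* if $Z(t)\le N$ and $Z(t+L)\le N$. Call it *fed* if each queue receives more than $N$ arrivals in $[t,t+L)$. By Chebyshev's inequality, a slot is not fed with probability at most $8/(\lambda_{\min}L)\le1/4$.

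If $t$ is low and fed, both queues are served in $[t,t+L)$. A switch therefore begins in this window, at a state with $Z\le N+2L$. When the extended block is steady, Lemma 3 allows at most $(N+2L+1)^2\le9L^2$ such switches. Each accounts for at most $L$ values of $t$, so at most one eighth of the block is both low and fed.

The expected fraction of low slots in every block is thus at most $1/8+1/4+1/8=1/2$. Every other slot has $Z(t)+Z(t+L)>N$. Averaging gives $\bar Q\ge N/4=\lambda_{\min}L/8$, which implies the claim. ∎

**Theorem 1.** *At the crossing, suppose that*
$$\Delta:=\frac{\lambda_{\min}T_S-(1-\rho)G}{T_S+G}>0.$$
*Then every bias-free rule has*
$$\bar Q\ge\frac{\lambda_{\min}}{125}\exp\!\Big(\frac{\Delta^2(T_S+G)}{30}\Big)-5.$$

*Proof.* Take $r=G/\tau+\Delta/2$. Then
$$\mathbb E[\ell_1(A)-r]=\frac{\lambda_2T_S-(1-\rho)G}{\tau}-\frac{\Delta}{2}(1-\lambda_1)\ge\frac\Delta2,$$
and the same bound holds for $\ell_2$. In particular $r<\lambda_2/(1-\lambda_1)<1$.

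Each $\ell_i(A)$ lies in $[0,2]$, so Hoeffding's lemma permits $\theta=\Delta$. Here $b=\Delta\tau/10-2$ and $\Delta<1/2$. If $b\le0$, the claimed bound is negative. Otherwise apply Lemma 4 and use $88e^{1/3}<125$. ∎

**Remark 1.** For fixed $G$, we have $\Delta\to\lambda_{\min}$ as $T_S\to\infty$, so the bound is exponential however light the load. It also holds in any larger system that contains a crossing controlled from its own two queues.

### 4.2 Sharpness of the Threshold

Let $\lambda_1=\lambda_2=\rho/2$, and let $\tau\to\infty$ with $G/\tau\to\gamma\in(0,1)$. Theorem 1 gives exponential growth when
$$\rho>\rho^*:=\frac{2\gamma}{1+\gamma}.$$

We now construct a rule for $\gamma<\rho<\rho^*$. Put $\epsilon=1-\rho$ and $j=\rho-\gamma$, so that $0<j<\epsilon\gamma$. Choose $\sigma\in(j/\gamma,\epsilon)$ and set
$$U=2+\frac2{\epsilon-\sigma},\qquad w=U+3,\qquad D=2+\frac w\epsilon,\qquad X=D+U.$$

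Use the coordinates $x=(q_2-q_1)/\tau$ and $y=(q_1+q_2)/\tau$. For each integer $n$, *lane $n$* is the set where $|x|\le X$ and $F_n(x)\le y<F_{n+1}(x)$. Its *floor* is
$$F_n(x)=\begin{cases}nw-\sigma(x-D)^+,& n\text{ odd},\\ nw-\sigma(-x-D)^+,& n\text{ even}.\end{cases}$$

The *lane rule* requests phase 1 in odd lanes and for $x<-X$. It requests phase 2 in even lanes and for $x>X$. The state bounces along each floor until it reaches the sloping part. There the minimum green carries it into the lane below.

**Lemma 5.** *There are an integer $H$ and constants $Y,\eta>0$ for which the lane rule has the following property for all large $\tau$. Suppose $Z(t)\ge Y\tau$, and for every $n\le H\tau$ each queue receives between $\rho n/2-\eta\tau$ and $\rho n/2+\eta\tau$ arrivals in $[t,t+n)$. Then $Z(t+H\tau)\le Z(t)-\tau$.*

*Proof.* See Appendix B. ∎

**Theorem 2.** *At the crossing with equal rates, fix $\rho<\rho^*$ with $\rho\ne\gamma$. As $\tau\to\infty$ with $G/\tau\to\gamma$, there are bias-free rules, depending on $\rho$, $\gamma$ and $\tau$, with $\bar Q=O(\tau)$.*

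*Proof.* If $\rho>\gamma$, use the lane rule. By Kolmogorov's inequality, the arrival condition of Lemma 5 fails with probability $O(1/\tau)$. In that case $Z$ rises by at most $2H\tau$. The drift over $H\tau$ slots is therefore at most $-\tau/2$ when $Z\ge Y\tau$, and Lemma 1 applies.

If $\rho<\gamma$, request a longest queue. Starting from $Z\ge(H+2)\tau$, every queue requested in the next $H\tau$ slots holds at least $G$ vehicles. Apart from at most $\tau$ slots at each end, the window splits into single slots with one departure and blocks of $\tau$ slots with $G$ departures. The drift is at most $\rho H\tau-(H-2)G$. This is below $-\tau$ for a large fixed $H$ and all large $\tau$, so Lemma 1 applies again. ∎

We do not treat the single load $\rho=\gamma$. It lies strictly below $\rho^*$ and does not affect the sharpness of the threshold.

## 5. Scheduling for Throughput Optimality Without Bias

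We return to multi-hop systems and make two assumptions.

- **(A1)** Every subset of an admissible phase is admissible.
- **(A2)** Arrivals can pause while service is available: $p:=\Pr\{A(t)=0\text{ and }S_m(t)\ge1\text{ for all }m\}>0$.

Let $I^1,\dots,I^J$ be the network schedules, viewed as binary vectors. Let $\nu=\lambda+R^\top\nu$ be the vector of effective arrival rates. The demand has *margin* $\epsilon\in(0,1]$ if some convex combination $\Sigma$ of schedules satisfies $\mu_m\Sigma_m\ge\nu_m+\epsilon$ for all $m$. As in [1], a policy is throughput-optimal if it is strongly stable for every demand with positive margin.

In this section and Appendix C, the positive constants $c$ and $C$ depend only on the phases, $R$, $\mu$, and the bounds on $A$ and $S$.

### 5.1 A Throughput-Optimal Bias-Free Rule

The pressure of movement $m$ is $W_m(q)=q_m-\sum_nR_{mn}q_n$. The Euclidean norm $\|Q\|$ drifts downward under every schedule of nearly maximal pressure. We use this decreasing quantity as a clock for sharing time among those schedules.

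> **Algorithm 1: Self-Clocked Max-Pressure**
>
> 1. Given $q\ne0$, set $h=\|q\|^{3/4}$.
> 2. Compute the scores $\psi_k=\sum_m\mu_mI^k_m(W_m(q)-2h)$ and their maximum $\psi^*$.
> 3. Set $a_k=(\psi_k-\psi^*+\mu_{\min}h)^+$ and $P_k=(a_1+\dots+a_k)/(a_1+\dots+a_J)$, with $P_0=0$.
> 4. Request the schedule $f(q)=I^k$ for which $P_{k-1}\le h-\lfloor h\rfloor<P_k$.

The value $f(0)$ is arbitrary. The rule uses none of $\lambda$, $T_S$ and $G$.

### 5.2 Proof of Throughput-Optimality

**Lemma 6.** *Assume (A1) and margin $\epsilon$, and let $z=\|q\|\ge2$.*

*(a) Every movement in $f(q)$ has $W_m(q)>h$.*

*(b) The pressure $\sum_m\mu_mf_m(q)W_m(q)$ is at least $\max(cz,\ \lambda\cdot q+c\epsilon z)-Ch$.*

*(c) On real vectors of norm between $z/2$ and $2z$, each $P_k$ is Lipschitz with constant $Cz^{-3/4}$.*

*Proof.* The selected schedule has score greater than $\psi^*-\mu_{\min}h$. Deleting a movement with $W_m\le h$ would raise its score by at least $\mu_{\min}h$, which is impossible. This proves (a). The score bound also shows that its pressure is within $Ch$ of the maximum pressure $M$.

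Since $q=\sum_{n\ge0}R^nW\le\sum_{n\ge0}R^nW^+$, we have $\max_mW_m\ge cz$ (compare Lemma 3 of [1]). By (A1), $M\ge cz$ and
$$M\ge\sum_m\mu_m\Sigma_mW_m^+\ge\nu\cdot W+c\epsilon z=\lambda\cdot q+c\epsilon z.$$
This proves (b). For (c), each $a_k$ is $C$-Lipschitz, and the denominator of $P_k$ is at least $\mu_{\min}h$. ∎

**Lemma 7.** *Under (A1), (A2) and margin $\epsilon$, there are $H,Y\le\epsilon^{-C}(2/p)^{C\tau}$ such that*
$$\mathbb E\big[\|Q(t+H)\|-\|Q(t)\|\ \big|\ \mathcal F_t\big]\le-1\qquad\text{whenever }\|Q(t)\|\ge Y.$$

*Proof.* Over $H$ slots, the request can change only near $J$ values of $\|Q\|$. A pause of $O(\tau)$ slots carries the state past one of them, so the expected time lost is bounded independently of $H$. Appendix C gives the details. ∎

**Theorem 3.** *Suppose all intersections are connected and (A1) and (A2) hold. Then Algorithm 1 is throughput-optimal for every $T_S$ and $G$. At margin $\epsilon$ it satisfies*
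$$\bar Q\le\epsilon^{-C}(2/p)^{C(T_S+G)}.$$

*Proof.* Apply Lemmas 1 and 7 to $V=\|Q\|$, and use $Z\le C\|Q\|$. ∎

**Corollary 1.** *At the crossing, some bias-free rule has $\bar Q\le(2/(1-\rho))^{C\tau}$, where $C$ is absolute. Consequently, for fixed rates, the optimal bias-free mean queue is $e^{\Theta(\tau)}$ as $\tau\to\infty$ with $\Delta$ bounded below by a positive constant.*

*Proof.* Adjoin the empty phase. The margin is $(1-\rho)/2$, and $p\ge1-\rho$. By Lemma 6(b), the empty phase is requested only on a bounded set, where we request phase 1 instead. The proof of Lemma 7 does not use these states. Combine Theorems 1 and 3. ∎

## 6. Extensions

### 6.1 Comparison With B-MP

At the crossing, B-MP works as follows. A superframe beginning at time $t$ lasts $Z(t)^\beta$ slots, rounded up to a positive integer. At its start the policy selects a longest queue. At other times it switches when the other queue exceeds $1+B$ times the current one.

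The bias $B=\zeta T_S\min(1,Z^{-\alpha})$ is evaluated at the latest switch or superframe decision. The parameters satisfy $\alpha,\beta\in(0,1)$ and $\zeta>0$. Decisions wait until the intersection is free.

**Theorem 4.** *At the crossing, with $\epsilon=1-\rho$ and fixed $\alpha,\beta,\zeta$, B-MP has*
$$\bar Q=O\big((\tau/\epsilon)^{\kappa}+\tau/\epsilon^2\big),\qquad \kappa=\max\{1/(1-\alpha),\,1/\beta\}.$$

*Proof.* Let $H=\lceil6\tau/\epsilon\rceil$, and suppose $Z(t)=z\ge C_0H^\kappa$ for a large constant $C_0$. During the next $H$ slots, $Z$ stays in $[z/2,2z]$, so at most one superframe begins.

After any switch or superframe decision in this window, the selected queue stays above $z/8$, and the other leads it by at most $2H$. Since $Bz/8\ge\zeta(2z)^{-\alpha}z/8>2H$, the bias test causes no further switch. At most two switches thus begin in the window, and one more may already be in progress.

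Every slot outside these switches has a departure. The drift is at most $3\tau-\epsilon H\le-\epsilon H/2$, and Lemma 1 applies. ∎

The simulations of [1] use $\alpha=0.01$ and $\beta=0.99$. With these values, $G=1$ and fixed rates, B-MP has mean queue $O(T_S^{1.02})$. The best bias-free rule has $e^{\Theta(T_S)}$.

### 6.2 Heavy Traffic

The exponent of $1/\epsilon$ in Theorem 4 does not depend on $T_S$. Bias-free rules admit no such guarantee.

**Theorem 5.** *At the crossing, suppose $A_1(t)+A_2(t)\le1$ and $\lambda_1=\lambda_2=(1-\epsilon)/2$. Fix $T_S\ge12$ and $G\ge1$. As $\epsilon\to0$, every bias-free rule has*
$$\bar Q=\Omega\big(\epsilon^{-(T_S-11)/15}\big),$$
*even if the rule depends on $\epsilon$.*

*Proof.* Take $r=1-1/\tau$, so that $b=(T_S-11)/5$, and let $\theta=\ln(1/(4\epsilon))$. The variable $\ell_i(A)-r$ equals $-r$ with probability $\epsilon$. Otherwise it is equally likely to be $0$ or $1/\tau$. For $\epsilon\le2^{-\tau-2}$,
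$$\mathbb Ee^{-\theta(\ell_i(A)-r)}\le\tfrac14+\tfrac12+\tfrac12(4\epsilon)^{1/\tau}\le1.$$
Apply Lemma 4. ∎

For $G=1$, Corollary 1 shows that linear growth of the exponent in $T_S$ is the correct order.

### 6.3 Arrivals That Never Pause

**Theorem 6.** *Consider two conflicting movements, with phases $1$ and $2$, whose vehicles exit after service. Let $A_1(t)=A_2(t)=1$, $S_1(t)=3$ and $S_2(t)=2$, so that the load is $5/6$. If $T_S>G$, no bias-free rule is strongly stable.*

*Proof.* After the first slot, both queues are positive. The steps of $Q$ then belong to $\{(-2,1),(-1,1),(0,1)\}$ in phase 1 and to $\{(1,-1),(1,0)\}$ in phase 2. These vectors are primitive, and all determinants between the two sets are $0$ or $\pm1$.

Take $r=1/2$. The function $\ell_i$ never falls in phase $i$. During a switch, both $\ell_1$ and $\ell_2$ rise by at least $3\tau/2-3G=3(T_S-G)/2$. The proof of Lemma 3 now applies with $Q$ in place of $\tilde Q$ and $\delta=3(T_S-G)/8$. No boundary cases arise, because every vertex is a true queue vector. Hence no two switches after the first slot begin at the same queue vector.

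If $\bar Q<\infty$, some complete state, including the phase and timer, recurs. The system is deterministic, so it becomes periodic. Each period contains a switch, since both queues must be served. This is a contradiction. ∎

## 7. Conclusion

Under (A1) and (A2), a centralized rule achieves throughput optimality with neither a bias nor superframes. The bias matters for delay: already at one crossing with $G=1$, removing it raises the mean queue from polynomial to exponential in the switch-over delay. For equal rates, a minimum green proportional to $T_S$ postpones this effect up to the load $2G/(T_S+2G)$.

Our lower bounds use deterministic rules and the planarity of the queue steps. They do not cover randomized rules or general batch sizes. The exact threshold for unequal rates and the constant in the exponent also remain open.

## References

1. P.-C. Hsieh, X. Liu, J. Jiao, I-H. Hou, Y. Zhang and P. R. Kumar. Throughput-optimal scheduling for multi-hop networked transportation systems with switch-over delay. arXiv:1701.03991, 2017.
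2. L. Tassiulas and A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Trans. Automatic Control* 37, 1992.
3. P. Varaiya. Max pressure control of a network of signalized intersections. *Transportation Research C* 36, 2013.
4. A. Al Asif, C. Tan, V. V. Gayah and H. Liu. A review of max-pressure traffic signal control algorithms: state of the art and research opportunities. arXiv:2611.04029, 2026.
5. J. Gregoire et al. Capacity-aware back-pressure traffic signal control. arXiv:1309.6484, 2013.
6. M. Armony and N. Bambos. Queueing dynamics and maximal throughput scheduling in switched processing systems. *Queueing Systems* 44, 2003.
7. G. Celik, S. C. Borst, P. A. Whiting and E. Modiano. Dynamic scheduling with reconfiguration delays. *Queueing Systems* 83, 2016.
8. C.-H. Wang and T. Javidi. Adaptive policies for scheduling with reconfiguration delay: an end-to-end solution for all-optical data centers. arXiv:1511.03417, 2015.
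9. P.-C. Hsieh, I-H. Hou and X. Liu. Delay-optimal scheduling for queueing systems with switching overhead. arXiv:1701.03831, 2017.
10. C.-H. Wang, S. T. Maguluri and T. Javidi. Heavy traffic queue length behavior in switches with reconfiguration delay. arXiv:1701.05598, 2017.
11. D. Gamarnik, J. N. Tsitsiklis and M. Zubeldia. A lower bound on the queueing delay in resource constrained load balancing. arXiv:1807.02882, 2018.
12. J. A. W. M. van Eekelen, E. Lefeber and J. E. Rooda. Feedback control of 2-product server with setups and bounded buffers. *American Control Conference*, 2006.
13. L. J. Guibas and F. F. Yao. On translating a set of rectangles. *STOC*, 1980.
14. M. Matsuishi and T. Endo. Fatigue of metals subjected to varying stress. Japan Society of Mechanical Engineers, 1968.
15. T. Le, P. Kovács, N. Walton, H. L. Vu, L. Andrew and S. Hoogendoorn. Decentralized signal control for urban road networks. *Transportation Research C* 58, 2015.

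## Appendix A. Proof of Lemma 2

Suppose no two opposite tracks cross.

**Aligning the endpoints.** Let $(x,y)$ be the end of $P_k$ and $(x',y')$ the start of $P_{k+1}$. Put $c_k=\max(x,x')$ if $P_k$ is eastbound, and $c_k=\min(x,x')$ otherwise. Extend $P_k$ forward and $P_{k+1}$ backward to abscissa $c_k$, using segments that rise with slope one in the direction of travel.

The extended track $P_k$ is the graph of a function $g_k$ on the interval between $c_{k-1}$ and $c_k$. It still satisfies (a). By (b),
$$g_{k+1}(c_k)-g_k(c_k)\ge4\delta, \tag{1}$$
because the left side equals $y'-y-|x'-x|$.

**An ordering property.** Let $g$ be eastbound and $h$ westbound, and write $\phi=g-h$. We claim that, for $u\le v$ in their common domain,
$$\phi(u)>\delta\quad\Longrightarrow\quad\phi(v)\ge-\delta. \tag{2}$$

For $s\le s'$, condition (a) gives
$$g(s')-g(s)\ge-(s'-s)-\delta,\qquad h(s')-h(s)\le(s'-s)+\delta.$$
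Added segments have derivative $+1$ for $g$ and $-1$ for $h$. So $\phi$ falls by at most $\delta$ over any interval on which one of the two follows an added segment.

Let $a$ be the larger left endpoint of the two original tracks, and $a'$ the smaller right endpoint. Then $\phi$ falls by at most $\delta$ within each of the regions $x\le a$ and $x\ge a'$. If $a\ge a'$, this proves (2). If $a<a'$, the original tracks do not cross on $[a,a']$. Thus $\phi$, starting above $\delta$, stays positive up to $a$ and nonnegative up to $a'$. It then falls by at most $\delta$, which again proves (2).

**Contraction.** We show by induction on $n$ that no cyclic alternating family of real functions on such intervals satisfies (1) and (2). Continuity is not required. Both conditions are preserved by reflecting $x$ and exchanging east with west.

If $n=1$, condition (1) gives $\phi\ge4\delta$ at the left endpoint and $\phi\le-4\delta$ at the right endpoint. This contradicts (2).

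If $n>1$, choose $g_k$ with a shortest domain. By symmetry, assume it is westbound. Then $c_{k-2}\le c_k\le c_{k-1}$. Since $g_{k-1}-g_k\le-4\delta$ at $c_{k-1}$, condition (2) gives $g_{k-1}-g_k\le\delta$ at $c_k$. By (1),
$$g_{k+1}(c_k)\ge g_{k-1}(c_k)+3\delta. \tag{3}$$

Replace $g_{k-1},g_k,g_{k+1}$ by one eastbound function $g$, equal to $g_{k-1}$ on $[c_{k-2},c_k)$ and to $g_{k+1}$ on $[c_k,c_{k+1}]$. Condition (1) persists, using (3) when $c_{k-2}=c_k$.

To check (2) against a remaining westbound $h$, only the case $u<c_k\le v$ is new. If $g(u)-h(u)>\delta$, then $g_{k-1}(c_k)-h(c_k)\ge-\delta$. By (3), $g_{k+1}(c_k)-h(c_k)\ge2\delta$, and hence $g(v)-h(v)\ge-\delta$. The new family has $2n-2$ members, contrary to the induction hypothesis. ∎

## Appendix B. Proof of Lemma 5

Measure time in units of $\tau$. Let $\Omega_i$ be the closure of the region of the whole plane in which the lane rule requests phase $i$. After at most one unfinished hop, a *fluid path* cycles through four kinds of motion:

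- an east run with velocity $(1,-\epsilon)$;
- a west hop of duration one and displacement $(-\gamma,j)$, starting in $\Omega_2$;
- a west run with velocity $(-1,-\epsilon)$;
- an east hop of duration one and displacement $(\gamma,j)$, starting in $\Omega_1$.

Runs may have length zero. An east run of positive length lies in $\Omega_1$, and a west run of positive length lies in $\Omega_2$. At all times $|\dot y|\le1$.

The map $(x,y)\mapsto(-x,y+w)$ exchanges east and west, so every statement below has a mirror image. Lanes have vertical thickness at least 3, while $0<j,\gamma,\sigma<1$. A *bounce in lane $n$* is a hop that starts on its floor and goes west if $n$ is odd, or east if $n$ is even. "Bounded" means bounded uniformly over fluid paths.

**Step 1: boundedly many hops occur in succession without a run of positive length.** In such a string, west hops start on a line $x=u$ and east hops on $x=u-\gamma$. The starting points climb each line in steps of $2j<2$. If $u<X$, the first line avoids $\Omega_2$ on open intervals of length at least 3 that recur with period $2w$. If $u\ge X$, the second line avoids $\Omega_1$ in the same way. Either case ends the string.

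**Step 2: where runs end.** Since $\epsilon>\sigma$, runs descend more steeply than any floor. An east run of positive length can therefore end only on the floor of an odd lane or on a line $x=\pm X$.

A west run of positive length that starts with $D-1\le x\le X$ lies in an even lane. It reaches the floor of that lane within distance $w/\epsilon=D-2$, and so ends in a bounce.

**Step 3: a bounce in lane $n$ is followed within bounded time by a bounce in lane $n-1$.** Let $n$ be odd, and let the bounce start at abscissa $u$. It lands at $(u-\gamma,F_n(u)+j)$.

If $u\le D$, this point is outside $\Omega_2$, so the next west run has length zero. If $u>D$ and that run has positive length, it lies in lane $n-1$ and ends in a bounce by Step 2. If $u\ge D+\gamma$, the landing point is $\sigma\gamma-j>0$ below the floor, outside $\Omega_1$, so the run must have positive length.

In the remaining case, the run has length zero and $u<D+\gamma$. An east hop leads to $(u,F_n(u)+2j)$. The next east run returns to the floor after advancing between $2j/\epsilon$ and $2j/(\epsilon-\sigma)$. By the choice of $U$, this happens before $x=X$. We obtain another bounce in lane $n$, at least $2j/\epsilon$ farther east. This case can repeat only boundedly often.

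**Step 4: every fluid path descends.** By Step 1, a run of positive length begins within bounded time. Assume it goes east. While it lasts, $y$ falls at rate $\epsilon$. If it ends on a floor, there is a bounce.

If it ends on $x=X$, no east run can leave that line. By Step 1, the following hops end in a west run of positive length from $x=X-\gamma$. If it ends on $x=-X$, no west run can leave $x=-X-\gamma$, so the hops end in an east run of positive length from $x=-X$. In both cases, Step 2 or its mirror image gives a bounce within bounded time.

From then on Step 3 applies repeatedly. Hence there are $c_1,C_1>0$ such that every fluid path satisfies
$$y(s)-y(0)\le C_1-c_1s. \tag{4}$$

**Step 5: return to the queues.** Choose an integer $H$ with $c_1H\ge C_1+2$ and $\epsilon H\ge4$. Set $Y=X+4H+1$.

Suppose first that $|x|>X+2H$ initially. The rule then requests the same nonempty queue throughout the window, and at most $2\tau$ slots have no departure. The change in $y$ is at most $2+2\eta-\epsilon H\le-1$, provided $\eta\le1/2$.

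Otherwise both queues initially exceed $H\tau$, and no green slot is wasted. If the lemma failed, there would be counterexamples with $\tau\to\infty$ and $\eta\to0$. Translate $y$ by multiples of $2w$ to make their initial points bounded. Each involves at most $H+1$ switches. Along a subsequence, the phase sequence is constant, and the initial points and scaled switch times converge. The limit is a fluid path with $y(H)-y(0)\ge-1$, contradicting (4). ∎

## Appendix C. Proof of Lemma 7

Shift time so that $t=0$. Write $V(s)=\|Q(s)\|$ and $z=V(0)$, and let $d\ge1$ bound $\|Q(s+1)-Q(s)\|$. For $H\ge2\tau$, to be chosen below, assume
$$z\ge Y:=(C_0H/\epsilon)^4$$
with $C_0$ a large constant. Until time $H$, the state stays in the ball of radius $dH$ about $Q(0)$. Norms in this ball lie in $[z/2,2z]$. We use the inequality
$$\|q+u\|-\|q\|\le\frac{q\cdot u}{\|q\|}+\frac{\|u\|^2}{2\|q\|}. \tag{5}$$

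**Step 1: settled slots.** A movement that is green in a slot $s\in[\tau,H)$ was requested at some time in $(s-\tau,s]$. By Lemma 6(a) and the choice of $Y$,
$$Q_m(s)\ge W_m(Q(s))\ge z^{3/4}/2. \tag{6}$$
In particular, none of its potential service is wasted.

Call $s\in[2\tau,H)$ *settled* if $f(Q(\cdot))$ is constant on $[s-2\tau,s]$. Every intersection then serves its requested phase in slot $s$. With $q=Q(s)$ and $u=Q(s+1)-q$, the conditional mean of $q\cdot u$ is $\lambda\cdot q$ minus the pressure of $f(q)$. By (5) and Lemma 6(b), the conditional drift of $V$ in a settled slot is at most $-\epsilon'$, where $\epsilon'=c\epsilon\le1$.

**Step 2: where unsettled slots occur.** Put $\Phi_k=h-P_k$ for $1\le k\le J$. The integers $\lfloor\Phi_k\rfloor$ determine $f$. Indeed, $\lfloor h\rfloor=\lfloor\Phi_J\rfloor+1$, and $P_k\le h-\lfloor h\rfloor$ holds exactly when $\lfloor\Phi_k\rfloor\ge\lfloor h\rfloor$.

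On the ball, the derivative of $h$ with respect to the norm lies between $z^{-1/4}/2$ and $z^{-1/4}$. By Lemma 6(c), $P_k$ varies by at most $CHz^{-3/4}$. So $\Phi_k$ varies by less than one and takes at most one integer value. Any two points where it takes this value have norms differing by at most $CHz^{-1/2}\le1$.

Hence there is a number $b_k$ such that $\lfloor\Phi_k\rfloor$ changes only when $V$ is within $d+1$ of $b_k$. Let
$$L=4d\tau,\qquad \mathcal B=\bigcup_{k=1}^J[b_k-L,\,b_k+L].$$
Every slot $s\in[2\tau,H)$ with $V(s)\notin\mathcal B$ is settled.

**Step 3: favorable slots.** Call a slot in $[2\tau,H)$ *favorable* if the event in (A2) occurs and every served vehicle chooses a shortest possible destination queue. An exit counts as a queue of length zero. Given the past, a slot is favorable with probability at least $cp$.

In a favorable slot, a vehicle served at $m$ contributes at most $-W_m(q)$ to $q\cdot u$. If no movement is green, $Q$ is unchanged. Otherwise (5) and (6) show that $V$ falls by at least $cz^{-1/4}$. Then $h$ falls by at least $cz^{-1/2}$, while each $P_k$ changes by at most $Cz^{-3/4}$. Thus neither $V$ nor any $\Phi_k$ rises.

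During a string of favorable slots, each $\lfloor\Phi_k\rfloor$ therefore changes at most once. All but $2\tau(J+1)$ slots of the string are settled. In each settled favorable slot, every requested movement serves a vehicle, so (5) and Lemma 6 show that $V$ falls by at least a constant $c$. Consequently, for some integer $n_0\le C\tau$, any $n_0$ consecutive favorable slots lower $V$ by at least $2L+2$.

**Step 4: time spent in $\mathcal B$.** Let $\sigma_1$ be the first time at or after $2\tau$ with $V\in\mathcal B$. Let $\sigma_{n+1}$ be the first such time at or after $\sigma_n+n_0$. If $\sigma_n<H$, say that attempt $n$ *succeeds* when
$$\sigma_{n+1}\ge H\qquad\text{or}\qquad V(\sigma_{n+1})<V(\sigma_n)-2L.$$

Put $\theta=\epsilon'/d^2$. By Step 1 and Hoeffding's lemma, $e^{\theta V}$ is a supermartingale while $V$ is outside $\mathcal B$. Starting at time $\sigma_n+n_0<H$, the probability that $V$ rises by one or more by time $\min(\sigma_{n+1},H)$ is at most $e^{-\theta}\le1-\theta/2$. Together with Step 3, this shows that each attempt succeeds with conditional probability at least
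$$\pi=(cp)^{n_0}\theta/2.$$
If $\sigma_n+n_0\ge H$, success is automatic.

The set $\mathcal B$ cannot contain $J+1$ points at mutual distances greater than $2L$. So no attempt follows $J$ consecutive successes, and the expected number of attempts is at most $J\pi^{-J}$. Each attempt accounts for at most $n_0$ slots in $\mathcal B$. The expected number of slots before $H$ that are not settled is therefore at most
$$K=2\tau+n_0J\pi^{-J},$$
which does not depend on $H$.

It follows that $\mathbb E[V(H)-V(0)]\le-\epsilon'H+2dK$. Take $H=\lceil(2dK+1)/\epsilon'\rceil$. The drift is then at most $-1$, and both $H$ and $Y$ are at most $\epsilon^{-C}(2/p)^{C\tau}$. ∎
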